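# Robust Conditional Probabilities by a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a conditional probability be when only low order marginals are known? For tree-structured marginals, Wald and Globerson gave an exact answer: the worst distribution makes the queried label as unlikely as possible and, at the same time, makes its competitors as likely as possible. Their proof passes through a sequence of dual linear programs and relies on the exactness of a relaxation for second-best MAP inference.

We prove the theorem from one counting identity and one exchange of mass between two assignments. The proof uses no duality and no earlier result on marginals, and it applies to every clique tree. The same exchange gives a short derivation of the compact linear program that evaluates the bound.

## 1 Introduction

Marginals of a few variables are easy to estimate, but they rarely determine the conditional probability $p(y\mid x)$ on which a prediction rests. A cautious predictor can instead report the smallest value of $p(y\mid x)$ that the marginals allow. Wald and Globerson [10] found this value for marginals that form a tree.

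An adversary can lower $p(y\mid x)$ in two ways: by removing mass from $(x,y)$, or by adding mass to the competing assignments $(x,\bar y)$ with $\bar y\ne y$. Both draw on the same marginals, so one might expect a trade-off. The main theorem of [10] says that on a tree there is none.

A small example shows why. Take binary variables on the chain $Y_1 - X - Y_2$, and let the query be the assignment $000$. Suppose $p(000)=0.9$ and $p(101)=0.1$. These two assignments agree in the middle, so we may cut them there and exchange their ends:

$$000,\ 101\quad\longrightarrow\quad 100,\ 001 .$$

Moving mass $0.1$ from each assignment on the left to one on the right preserves both pairwise marginals. The query loses mass, one competitor is replaced by two, and the conditional probability falls from $0.9$ to $0.8$.

We show that this example contains the general argument. As long as the mass of the query exceeds an explicit lower bound, such an exchange is available, and it never reduces the total mass of the competitors.

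## 2 Problem Setup

Let $V$ be a finite set of variables, divided into features and labels. Variable $i$ has a finite domain $\Omega_i$, and $\Omega=\prod_{i\in V}\Omega_i$. We fix a query $a=(x,y)\in\Omega$, where $y$ may be multivariate. A *measure* is any function $q:\Omega\to[0,\infty)$, and $\delta_z$ is the unit mass at $z$. A *box* is a set $U=\prod_i U_i$ with $U_i\subseteq\Omega_i$. We write $U\setminus a$ for $U\setminus\{a\}$.

Two kinds of tree-structured marginals appear in [10], and clique trees let us treat them together. A *clique tree* is a finite tree $T$ whose nodes $t$ carry *bags* $C_t\subseteq V$, such that the nodes whose bags contain any given variable form a nonempty connected set. The *separator* of an edge $e=st$ is $C_s\cap C_t$.

The *marginals* of a measure are the vector $\nu=(\nu_t)_t$ of its marginal tables on the bags. They determine its marginal $\nu_e$ on each separator, and its total mass $Z(\nu)$. We write $\nu_t(z)$ and $\nu_e(z)$ for the entries selected by an assignment $z$. Define

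$$J(\nu)=\sum_{\text{nodes }t}\nu_t(a)-\sum_{\text{edges }e}\nu_e(a),\qquad I(\nu)=\max\{J(\nu),0\}. \tag{1}$$

The two settings of [10] are the following.

* **Structured prediction.** Pairwise marginals are given on a tree $G=(V,E)$ with degrees $d_i$. Use a bag $\{i\}$ for each vertex and a bag $\{i,j\}$ for each edge, and join $\{i,j\}$ to $\{i\}$ and $\{j\}$. The separator $\{i\}$ occurs $d_i$ times, so
$$J(\nu)=\sum_i(1-d_i)\nu_i(a_i)+\sum_{ij\in E}\nu_{ij}(a_i,a_j).$$
* **Multiclass prediction.** There is one label, and $G$ is a tree on the features. Use the same construction, with the label added to every bag. Then
$$J(\nu)=\sum_i(1-d_i)\nu_i(x_i,y)+\sum_{ij\in E}\nu_{ij}(x_i,x_j,y).$$

In both cases $I(\nu)$ is the functional denoted $I(x,y\,;\nu)$ in [10].

### 2.1 The Worst Case Conditional

We are given the marginals $\mu$ of an unknown distribution. Let $\mathcal P(\mu)$ be the set of all distributions with these marginals. The quantity of interest is $\min_{p\in\mathcal P(\mu)}p(y\mid x)$. This minimum ranges over the distributions with $p(x)>0$, and we assume that there is at least one.

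## 3 Related Work

Theorems 4.1 and 4.2 and Lemma 5.1 below are due to Wald and Globerson [10], whose numbering we keep. They treat the two settings above and remark that an extension to clique trees is possible. Their proof of Theorem 4.1, the only earlier one we know of, applies the Charnes–Cooper transformation [1] and takes a dual. It then replaces exponentially many constraints using the second-best MAP relaxation of Fromer and Globerson [5], and takes a dual again. Solving the resulting program requires Theorem 4.2 and a further argument by complementary slackness. They also give a shorter proof for the multiclass case, where constraints for different labels decouple. That proof still uses duality and [5].

Bounds on a single assignment are older. The inequality $p(a)\ge I(\mu)$ is a tree bound of the kind introduced by Hunter [7] and Worsley [11]. Its sharpness was shown by Dobra and Fienberg [4] for decomposable contingency tables, and by Fromer and Globerson [5] in their study of marginal polytopes. The count behind the inequality is standard, and a version appears in the appendix of [10]. Our argument reproves both the inequality and its sharpness. Sharp tree bounds for a different family of events, the tails of Bernoulli sums, are obtained by linear programming in [8].

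The exchange itself is also known. It is the *primitive move*, or data swap, used in Markov bases for contingency tables by Diaconis and Sturmfels [2] and, for decomposable models, by Dobra [3]; see also [6]. We need no theorem about these moves. Our contribution is to observe that any slack in the tree bound points to an available move, and that this move cannot hurt the competing labels.

## 4 Calculating the Bound by Exchanging Mass

We first express the worst case conditional through two joint probability problems. One has the closed form $I(\mu)$, and the other is then reduced to a small linear program. Complete proofs are in the appendix.

### 4.1 From Two Extremal Problems to One Distribution

**Theorem 4.1.** *Let $\mu$ be the marginals of a distribution on a clique tree, and let*
$$M=\max_{p\in\mathcal P(\mu)}\sum_{\bar y\ne y}p(x,\bar y).$$
*Then*
$$\min_{p\in\mathcal P(\mu)}p(y\mid x)=\frac{I(\mu)}{I(\mu)+M}. \tag{2}$$

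When $I(\mu)=M=0$ the right side is read as $1$, in agreement with the appendix of [10].

The content of the theorem is that a single distribution gives mass $I(\mu)$ to the query and mass $M$ to its competitors. To find it, consider the distributions that attain $M$ and choose one with the least mass on the query. If that mass exceeded $I(\mu)$, the exchange from the introduction would lower it further. Appendix A carries this out and is independent of the remaining results.

### 4.2 Maximizing Probabilities over a Box

The number $M$ is the largest possible mass of $U\setminus a$, where $U$ is the box that fixes the features to $x$ and leaves the labels free. For any box, such a maximum can be computed from tables on the bags.

**Definition 1.** A vector $\nu=(\nu_t)_t$ of nonnegative tables on the bags is *locally consistent* if adjacent tables have the same marginal on their separator. The set $\mathcal M_L(U)$ consists of the locally consistent vectors in which each $\nu_t$ vanishes outside $\prod_{i\in C_t}U_i$.

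The tables of a locally consistent vector have a common total $Z(\nu)$, and Eq. (1) still makes sense for it.

**Theorem 4.2.** *Let $\mu$ be as in Theorem 4.1, and let $U$ be a box containing $a$. Then*
$$\max_{p\in\mathcal P(\mu)}p(U)=\max_{\nu\in\mathcal M_L(U),\ \nu\le\mu}Z(\nu),\qquad
\max_{p\in\mathcal P(\mu)}p(U\setminus a)=\max_{\substack{\nu\in\mathcal M_L(U),\ \nu\le\mu\\ I(\nu)\le0}}Z(\nu). \tag{3}$$

The condition $I(\nu)\le0$ is equivalent to the linear inequality $J(\nu)\le0$. Both right sides are therefore linear programs of size polynomial in that of $\mu$, and Eq. (2) can be evaluated in polynomial time.

## 5 Closed Form for a Single Label

When there is one label and it belongs to every bag, no linear program is needed.

**Lemma 5.1.** *In the multiclass setting with $E\neq\emptyset$, Eq. (2) holds with*
$$M=\sum_{\bar y\ne y}\ \min_{ij\in E}\mu_{ij}(x_i,x_j,\bar y).$$

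The reason is that different values of the label use different entries of every table, so all competitors can be maximized at once.

## 6 Discussion

We derived the formula of Wald and Globerson by working directly with distributions. Each hypothesis has a visible role. The tree supplies the counting identity, and lets two assignments be recombined wherever they agree on a separator. The conditioning event is a box, so recombining the query with a competitor stays inside it.

If the known marginals do not form a clique tree, as with pairwise marginals on a cycle, such a recombination need not exist. We make no claim about that case.

---

# Proofs

## A Proof of Theorem 4.1

We state the exchange lemma, deduce the theorem, and then prove the lemma.

**Lemma A.1.** *Let $U$ be a box containing $a$, and let $p$ be a measure with marginals $\nu$. Then $p(a)\ge I(\nu)$, and some measure $q$ with the same marginals satisfies*
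$$q(a)=I(\nu),\qquad q(U\setminus a)\ge p(U\setminus a).$$

*Proof of Theorem 4.1.* Let $U$ be the box of assignments whose features equal $x$, so that
$$p(y\mid x)=\frac{p(a)}{p(a)+p(U\setminus a)} .$$
If $M=0$, both sides of Eq. (2) equal $1$. Suppose $M>0$. Every $p\in\mathcal P(\mu)$ has $p(a)\ge I(\mu)$ and $p(U\setminus a)\le M$, so the ratio, when defined, is at least $I(\mu)/(I(\mu)+M)$. Applying the lemma to a distribution that attains $M$ gives $q\in\mathcal P(\mu)$ with $q(a)=I(\mu)$ and $q(U\setminus a)=M$. This $q$ achieves equality. ∎

### A.1 Proof of Lemma A.1

**The count.** For each $z\ne a$, root $T$ at a node $r=r(z)$ on whose bag $z$ differs from $a$. For $t\ne r$, let $S_t\subseteq C_t$ be the separator between $t$ and its parent. Call $t$ a *cut* of $z$ if $z$ agrees with $a$ on $S_t$ but not on all of $C_t$. Let $k(z)$ be the number of cuts.

Evaluate $J$ on the marginals of $\delta_z$. The root contributes $0$, and pairing each other node with the edge to its parent gives
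$$\sum_{t\ne r}\Big(\mathbf 1[z=a\text{ on }C_t]-\mathbf 1[z=a\text{ on }S_t]\Big)=-k(z).$$
On the marginals of $\delta_a$ the value is $1$, since a tree has one more node than it has edges. By linearity, every measure $q$ with marginals $\nu$ satisfies
$$q(a)=J(\nu)+\sum_{z\ne a}k(z)\,q(z). \tag{4}$$
Hence $q(a)\ge\max\{J(\nu),0\}=I(\nu)$ for every such measure, including $p$.

**The exchange.** The measures $q$ with marginals $\nu$ and $q(U\setminus a)\ge p(U\setminus a)$ form a compact set containing $p$. Choose one that minimizes $q(a)$, and suppose that $q(a)>I(\nu)$. Then $q(a)>0$, and by Eq. (4) some $z\ne a$ with $q(z)>0$ has a cut $t$.

With $T$ rooted at $r=r(z)$, let $W$ be the union of the bags at or below $t$. Define
$$u=\begin{cases}z&\text{on }W\\ a&\text{off }W,\end{cases}\qquad v=\begin{cases}a&\text{on }W\\ z&\text{off }W.\end{cases}$$
On a bag at or below $t$ we have $(u,v)=(z,a)$. By the clique tree property, any other bag meets $W$ only within $S_t$, where $a$ and $z$ agree. On such a bag, therefore, $(u,v)=(a,z)$. It follows that $\delta_u+\delta_v$ and $\delta_a+\delta_z$ have the same marginals. Moreover, $u\ne a$ because $u=z$ on $C_t$, and $v\ne a$ because $v=z$ on $C_r$.

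Let $\varepsilon=\min\{q(a),q(z)\}>0$. Then
$$q'=q+\varepsilon\,(\delta_u+\delta_v-\delta_a-\delta_z)$$
is a measure with marginals $\nu$, and $q'(a)=q(a)-\varepsilon$. If $z\notin U$, no mass is removed from $U\setminus a$. If $z\in U$, then $u,v\in U\setminus a$ because $U$ is a box, so $U\setminus a$ loses $\varepsilon$ and gains $2\varepsilon$. In both cases $q'(U\setminus a)\ge q(U\setminus a)$, which contradicts the choice of $q$. ∎

## B Proof of Theorem 4.2

As in [10], we pass between measures and their marginals using the classical gluing construction [9]. Two steps become simpler. Gluing the residual $\mu-\nu$ replaces a duality argument, and Lemma A.1 replaces the appeal to [5].

**Lemma B.1.** *(i) Every locally consistent $\nu$ is the vector of marginals of a measure. (ii) If a measure $q$ has marginals $\nu\le\mu$, then some $p\in\mathcal P(\mu)$ satisfies $p\ge q$.*

*Proof.* For (i), use induction on the number of nodes. With one node, the table is itself the measure. Otherwise remove a leaf $t$, attached by an edge $e$ with separator $S$. What remains is a clique tree on $V'=V\setminus(C_t\setminus S)$, and by induction its tables are the marginals of a measure $q'$ on assignments to $V'$. The marginal of $q'$ on $S$ is $\nu_e$. Set
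$$q(z)=\frac{q'(z_{V'})\,\nu_t(z)}{\nu_e(z)} .$$
Where the denominator vanishes, so do both factors in the numerator, and we set $q(z)=0$. Summing out $C_t\setminus S$ gives $q'$, and summing out $V'\setminus S$ gives $\nu_t$. Thus $q$ has marginals $\nu$.

For (ii), the vector $\mu-\nu$ is locally consistent. By (i) it is the vector of marginals of a measure, and adding this measure to $q$ gives $p$. ∎

*Proof of Theorem 4.2.* Let $B=U$ for the first identity in Eq. (3), and $B=U\setminus a$ for the second.

Given $p\in\mathcal P(\mu)$, let $\nu$ be the marginals of the measure $p\,\mathbf 1_B$. Then $\nu\in\mathcal M_L(U)$, $\nu\le\mu$ and $Z(\nu)=p(B)$. In the second case this measure vanishes at $a$, so Lemma A.1 gives $I(\nu)\le0$. Hence each left side is at most the corresponding right side.

Conversely, let $\nu$ be feasible for the right side, and use Lemma B.1(i) to choose a measure $q$ with marginals $\nu$. In the second case $I(\nu)=0$, so Lemma A.1 lets us choose $q$ with $q(a)=0$. Every variable lies in a bag and $\nu\in\mathcal M_L(U)$, so $q$ vanishes outside $U$. In both cases, then, $q(B)=Z(\nu)$. Lemma B.1(ii) gives $p\in\mathcal P(\mu)$ with $p(B)\ge Z(\nu)$. ∎

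## C Proof of Lemma 5.1

Let $m(\bar y)=\min_{ij\in E}\mu_{ij}(x_i,x_j,\bar y)$. Every $p\in\mathcal P(\mu)$ has $p(x,\bar y)\le m(\bar y)$, so $M\le\sum_{\bar y\ne y}m(\bar y)$.

For the reverse inequality, consider the measure
$$q=\sum_{\bar y\ne y}m(\bar y)\,\delta_{(x,\bar y)}.$$
Every feature lies on an edge of $G$, and $\mu_{ij}(x_i,x_j,\bar y)\le\mu_i(x_i,\bar y)$. Thus $m(\bar y)\le\mu_t(x,\bar y)$ for every node $t$. Every bag contains the label, so distinct terms of $q$ contribute to distinct entries of each table. The marginals of $q$ are therefore at most $\mu$. Lemma B.1(ii) gives $p\in\mathcal P(\mu)$ with $p\ge q$, and hence $M\ge\sum_{\bar y\ne y}m(\bar y)$. ∎
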